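\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Adam as a Self-Tuning Kalman Filter:\\ Optimal Tracking and the Price of Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well Adam tracks a minimizer that follows a random walk, measured against the best possible algorithm. On separable Gaussian quadratic problems, Adam with $\beta_1=0$ and learning rate equal to the per-coordinate drift size has long-run risk at most $1+C\sqrt{1-\beta_2}$ times that of the Kalman filter. The constant $C$ is universal. Adam is therefore nearly Bayes optimal in every dimension and at every noise-to-drift ratio, without knowing the curvature or the noise. We then study the limit $\beta_2\to1$ at a fixed learning rate. Without momentum, full-matrix Adam attains the Bayes risk whenever the Hessian and the noise covariance commute. For arbitrary Hessians, ordinary Adam is within a sharp factor $2$ of the best diagonal preconditioner. Momentum multiplies the optimal noiseless risk by at least $1/(1-\beta_1^2)$, which is also sharp. Finally, for all smooth strongly convex objectives under slow drift, we find the leading constant of Adam's risk and the exact condition under which it beats tuned SGD.
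\end{abstract}

\section{Introduction}
Consider following the solution of a stochastic optimization problem that moves over time:
\begin{equation}\tag{Opt}\label{opt}
\theta_t^\star=\argmin_{\theta\in\mathbb R^d}G_t(\theta),\qquad G_t(\theta)=F(\theta-\theta_t^\star),\qquad \theta_{t+1}^\star=\theta_t^\star+w_t .
\end{equation}
The increments $w_t$ are random, and the learner sees one noisy gradient of $G_t$ per step. This is the standard random-walk model of adaptive filtering \cite{Ben87,LG90}.

Sahu, Sarkar, Hogan and Wells \cite{SSHW26} asked when Adam \cite{KB15} helps under nonstationarity and when it does worse than SGD. They proved upper bounds for Adam under predictable drift and ran experiments with random-walk drift. From these they proposed a noise--drift tradeoff, in which noise favors Adam and drift favors SGD. Upper bounds alone cannot rank two algorithms, and they left lower bounds and optimality open. We take up the question in the following form.

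\begin{center}\itshape
On a given problem, how far is Adam from the best tracking algorithm,\\ and which part of Adam is responsible for the gap?
\end{center}

The answer starts from an identity. In one dimension the optimal tracker is the Kalman filter $\theta_{t+1}=\theta_t-Kg_t$. Its gain depends on the curvature, the noise variance and the drift variance $q$, but it always satisfies $K^2\,\E g_t^2=q$. Adam's gain $p=\alpha/\sqrt v$ approximately satisfies $p^2\,\E g_t^2=\alpha^2$. For $\alpha=\sqrt q$ these are the same equation. The difficulty is that $\E g_t^2$ itself depends on the gain, and that this feedback can push the gain out of the region where the iteration is stable.

\textbf{Our contributions.} We analyze the algorithm without projection, clipping, bounded gradients or any assumption on its preconditioner.
\begin{enumerate}
\item \textbf{Optimality among all algorithms.} On separable Gaussian quadratics, Adam without momentum is within a factor $1+C\sqrt{1-\beta_2}$ of the Bayes risk, uniformly over all instances (Theorem~\ref{thm:main}). As $\beta_2\to1$ and $\epsilon\to0$, its full-matrix version is Bayes optimal whenever the Hessian and the noise covariance commute (Theorem~\ref{thm:block}).
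\item \textbf{A sharp oracle inequality for every Hessian.} In the same limit, Adam without momentum loses at most a factor $2$ to the best diagonal preconditioner, whatever the condition number (Theorem~\ref{thm:two}).
\item \textbf{The price of momentum.} First-moment averaging creates a risk floor that no learning rate removes. We determine this floor exactly (Theorem~\ref{thm:mom}).
\item \textbf{An exact comparison with SGD for general objectives.} Under slow drift, we give the leading constant of Adam's risk for every smooth strongly convex $F$ (Theorem~\ref{thm:slow}). Together, the results show that either method can win when noise dominates, and either can win when drift dominates.
\end{enumerate}

\subsection{Related Work}
The closest tracking guarantees for Adam are those of \cite{SSHW26}, under adaptive strong monotonicity, and of Zheng, Jin and Guo \cite{ZJG26}, under a conditional excitation condition. Both allow more general time variation than \eqref{opt}, on a compact domain. Both give upper bounds up to constants, with no matching lower bound. SGD under drift is analyzed in \cite{CDH23}, and \cite{SHW26} proves that momentum can make SGD track worse.

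The Kalman filter for a noisy random walk goes back to \cite{Mut60,Kal60}. The identity $K^2\E g^2=q$ is classical and underlies covariance matching in adaptive filtering \cite{Meh72,MS99}. The slow-drift risk of a fixed gain, and the optimal such gain, are also classical \cite{Ben87,LG90}. The nearest conceptual precedent is Aitchison \cite{Ait20}. He obtains the root-mean-square normalizer, with learning rate equal to the drift size, as a limit of an approximate Bayesian filter in which curvature and noise variance coincide. That derivation does not bound Adam's risk. Adam has also been used empirically as a filter \cite{BSG23}. We know of no earlier proof that Adam or RMSProp attains the Bayes risk.

Our limit theorem uses the weak-convergence method of stochastic averaging \cite{KY03}. Unlike in ODE limits of Adam \cite{BB21}, the learning rate stays fixed, so the fast dynamics can reach the stability boundary studied in \cite{CGK22}. The trace inequality in the proof of Theorem~\ref{thm:block} comes from the analysis of AdaGrad \cite{DHS11}. Theorem~\ref{thm:two} is related to the semidefinite program that \cite{CDT25} derive heuristically for the preconditioner of deterministic RMSProp.

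\section{Preliminaries}
We write $\norm{x}_A^2=x^\top Ax$, and $\norm{\cdot}$ for the Euclidean and operator norms. For a random variable, $\norm{X}_k=(\E|X|^k)^{1/k}$ and $\E[X;E]=\E[X\one_E]$. The positive constants $c,C$ may change from line to line. Throughout,
\[
\beta=\beta_1,\qquad \gamma=1-\beta_2,\qquad n=\frac{1+\beta}{1-\beta}.
\]

\subsection{Problem setup}
Let $e_t=\theta_t-\theta_t^\star$, with $\theta_1,\theta_1^\star$ deterministic. The following assumption is always in force.

\begin{assumption}[Random-walk tracking]\label{ass}
The function $F$ is $\mu$-strongly convex and $L$-smooth, with minimum $F(0)=0$. The learner observes $g_t=\nabla F(e_t)+\xi_t$. The sequences $(\xi_t)$ and $(w_t)$ are independent of each other. Each is i.i.d.\ and centered, with finite moments of all orders. Their covariances are $\Sigma\succeq0$ and $Q\succ0$.
\end{assumption}

Put $\sigma_i=\sqrt{\Sigma_{ii}}$, and let $\cF_t$ be generated by $(\xi_s,w_s)_{s<t}$. The problem is \emph{quadratic} if $F(e)=\frac12\norm e_H^2$, and \emph{Gaussian} if $\xi_t$ and $w_t$ are Gaussian. The \emph{risk} of an algorithm is
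\[
\cR=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\ip{\nabla F(e_t)}{e_t}.
\]
For quadratics this is twice the average excess loss. In general it lies between $\mu$ and $L$ times the mean squared tracking error.

Fix a partition of the coordinates into blocks, and let $\Pi$ set the off-block entries of a matrix to zero. For $\alpha,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, start from $m_0=0$, $V_0=0$ and iterate
\begin{equation}\tag{Adam}\label{adam}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)\Pi(g_tg_t^\top),\\
\theta_{t+1}=\theta_t-P\Big(\frac{V_t}{1-\beta_2^t}\Big)\frac{m_t}{1-\beta_1^t},\qquad\text{where } P(V)=\alpha(V^{1/2}+\epsilon I)^{-1}.
\end{gathered}
\end{equation}
Blocks of size one give the usual algorithm, which we call Adam; with $\beta_1=0$ it is bias-corrected RMSProp. For a general partition we say \emph{block Adam}. The risk of \eqref{adam} is denoted by $\cR_{\rm A}$. A \emph{long-memory risk} $\cR_\infty$ is any limit point of $\cR_{\rm A}$ as $\beta_2\uparrow1$ with everything else fixed. Our statements about $\cR_\infty$ hold for every limit point.

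The baselines are the methods $\theta_{t+1}=\theta_t-Dg_t$ with a fixed $D\succ0$. Let $\cR_{\rm diag}$ be the infimum of their risks over diagonal $D$, and $\cR_{\rm SGD}$ the infimum over multiples of $I$.

\section{Theoretical Results}
Proofs for this section are in Appendices~\ref{app:limit} and~\ref{app:quad}.

\subsection{Optimality among all algorithms}
Take a Gaussian quadratic problem with $Q=qI$ and $H\Sigma=\Sigma H$. The least risk of any algorithm, even one that knows $H,\Sigma$ and $q$, is that of the Kalman filter (Lemma~\ref{lem:kalman}):
\begin{equation}\label{bayes}
\cR_\star=\tr J_\star,\qquad J_\star=\tfrac12\big(qH+(q^2H^2+4q\Sigma)^{1/2}\big).
\end{equation}

\begin{theorem}[Uniform Bayes optimality]\label{thm:main}
There is a universal constant $C$ with the following property. Consider any Gaussian quadratic problem with $H$ and $\Sigma$ diagonal and $Q=qI$. Run Adam with $\alpha=\sqrt q$, $\beta_1=0$, $\beta_2\ge4/5$ and $\epsilon^2\le(1-\beta_2)\min_i(\sigma_i^2+qH_{ii}^2)$. Then
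\[
\cR_\star\le\cR_{\rm A}\le\big(1+C\sqrt{1-\beta_2}\,\big)\,\cR_\star .
\]
\end{theorem}

The Kalman filter is built from $2d+1$ parameters, and Adam needs only one of them. The same $\beta_2$ serves noiseless coordinates and coordinates so noisy that their error relaxes far more slowly than Adam's memory. The square root is essential here. Since $K=(q/\E g^2)^{1/2}$ on every instance, no other function of the second moment always has the Kalman gain as its fixed point.

\begin{theorem}[Bayes optimality of whitening]\label{thm:block}
Consider a Gaussian quadratic problem with $Q=qI$, in which $H$ and $\Sigma$ commute and are block diagonal. Block Adam with $\alpha=\sqrt q$ and $\beta_1=0$ satisfies
\[
\cR_\star\le\cR_\infty\le\cR_\star+d\epsilon\sqrt q .
\]
\end{theorem}

With a single block, the only condition on $H$ and $\Sigma$ is that they commute. This covers fixed-design least squares with white observation noise, where $\Sigma$ is a multiple of $H$.

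\subsection{Arbitrary Hessians}
When $H$ is dense, a diagonal method cannot in general match the Kalman filter. It is then natural to compare with $\cR_{\rm diag}$. Let $\Lambda(H)=\min\{\tr D: D\succeq H,\ D\text{ diagonal}\}$.

\begin{theorem}[Sharp oracle inequality]\label{thm:two}
Consider any quadratic problem with $Q=qI$, and run Adam with $\alpha=\sqrt q$.
\begin{enumerate}
\item[(a)] If $\beta_1=0$, then $\cR_{\rm diag}\le\cR_\infty\le2\cR_{\rm diag}+d\epsilon\sqrt q$. The constant $2$ cannot be lowered, even if $\cR_{\rm diag}$ is replaced by $\cR_{\rm SGD}$.
\item[(b)] For every $\beta_1$,
\[
\cR_\infty\le\sqrt q\sum_i\sigma_i+\frac{q\,(\Lambda(H)+\tr H)}{2(1-\beta_1)}+d\epsilon\sqrt q .
\]
\end{enumerate}
\end{theorem}

\subsection{The price of momentum}
\begin{theorem}[Momentum floor]\label{thm:mom}
Consider Adam on a quadratic problem with $Q=qI$.
\begin{enumerate}
\item[(a)] For all $H,\Sigma,\alpha$ and $\epsilon$, we have $\cR_\infty\ge q\tr H/(1-\beta_1^2)$.
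\item[(b)] If $H$ is diagonal, $\Sigma=0$ and $\alpha=\sqrt{nq}$, then $\cR_\infty\to q\tr H/(1-\beta_1^2)$ as $\epsilon\to0$.
\item[(c)] If the problem is Gaussian, $H$ and $\Sigma$ are diagonal and $\alpha=\sqrt q$, then
\[
\cR_\infty\le\cR_\star+\frac{\beta_1}{1-\beta_1}\,q\tr H+d\epsilon\sqrt q .
\]
\end{enumerate}
\end{theorem}

Without noise $\cR_\star=q\tr H$, so part (a) shows that Theorem~\ref{thm:main} needs $\beta_1=0$. The extra term in (c) does not grow with the noise, so momentum is harmless when noise dominates.

\paragraph{Comparison with SGD.}
Let $\lambda_{\max}$ be the top eigenvalue of $H$. Lemma~\ref{lem:quad} gives
\[
\cR_{\rm SGD}\ge\max\big\{\sqrt{qd\tr\Sigma},\ qd\lambda_{\max}/4\big\},\qquad\text{and}\qquad \cR_{\rm SGD}\le qd\lambda_{\max}\ \text{ if }\Sigma=0 .
\]
On separable problems $\cR_\star\le\sqrt q\sum_i\sigma_i+q\tr H$. Adam without momentum can therefore beat tuned SGD by a factor of order $\sqrt d$ when noise dominates, and of order $d$ when drift dominates. By Theorem~\ref{thm:two}, its long-memory risk is never more than twice that of SGD, up to the $\epsilon$ term.

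With momentum and no noise, SGD wins if $\tr H/(d\lambda_{\max})>1-\beta_1^2$. For diagonal $H$, tuned Adam wins if this ratio is below $(1-\beta_1^2)/4$. The least-squares experiment of \cite{SSHW26} has $\tr H/(d\lambda_{\max})>0.39$ and $\beta_1=0.9$. For that spectrum, with constant drift size and no noise, $\cR_\infty>2\cR_{\rm SGD}$ at every learning rate. This agrees with the ordering they observe under high drift, and traces it to momentum acting on a nearly flat spectrum.

\subsection{The long-memory limit}
All results on $\cR_\infty$ rest on a description of the preconditioners that Adam selects. For a fixed $P\succ0$, the \emph{frozen recursion} is
\begin{equation}\label{frozen}
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad e_{t+1}=e_t-Pm_t-w_t .
\end{equation}
A \emph{steady state} is an invariant law of the Markov chain $(e_t,m_{t-1})$ with finite second moments. In a steady state we write $J=\E\ip{\nabla F(e_t)}{e_t}$ and $\Gamma=\E g_tg_t^\top$.

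\begin{theorem}[Self-tuning]\label{thm:limit}
Every long-memory risk $\cR_\infty$ of block Adam is finite. For each one, there are a probability measure $\nu$ on block-diagonal matrices $V\succeq0$ and, for $\nu$-almost every $V$, a steady state with $P=P(V)$, such that
\begin{equation}\label{fatou}
\E_\nu J\le\cR_\infty,\qquad \E_\nu\tr V\le\tr\Sigma+L\cR_\infty .
\end{equation}
Suppose in addition that one of the following holds:
\begin{enumerate}
\item[(A)] the problem is quadratic;
\item[(B)] the blocks have size one, all $\sigma_i>0$, and $\alpha\le\alpha_0$, where $\alpha_0>0$ depends only on $L$, $\beta_1$ and the law of $\xi_t$.
\end{enumerate}
Then, for every $C^1$ function $\Phi$ with bounded gradient on the symmetric block-diagonal matrices,
\begin{equation}\label{balance}
\cR_\infty=\E_\nu J,\qquad \E_\nu\tr\big[\nabla\Phi(V)(\Gamma-V)\big]=0 .
\end{equation}
\end{theorem}

For Adam, write $v_i$ and $p_i$ for the diagonal entries of $V$ and $P(V)$. Take $\Phi$ to depend on $v_i$ only, and note that $\Gamma\succeq\Sigma$. Then \eqref{balance} gives
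\begin{equation}\label{coord}
\E_\nu[\Gamma_{ii}\mid v_i]=v_i,\qquad v_i\ge\sigma_i^2\ \ \nu\text{-a.s.},\qquad \E_\nu\,p_i^2\Gamma_{ii}\le\alpha^2 .
\end{equation}
The main obstacle is the possibility of loss spikes. Gradients of size $\gamma^{-1/2}$ that occur with frequency $\gamma$ vanish from weak limits, yet they change the risk by a constant. We prove that such spikes contribute nothing in the limit.

\section{Slow drift under general smooth objectives}
We now allow any $F$ satisfying Assumption~\ref{ass} and any drift covariance. The proof is in Appendix~\ref{app:slow}.

\begin{theorem}[Exact first-order risk]\label{thm:slow}
Fix $F$, $\beta_1$ and the laws of $\xi_t$ and $w_t$, with all $\sigma_i>0$. Let the minimizer move by $\tau w_t$, and let $\epsilon\le\tau$. As $\tau\to0$, Adam with $\alpha=a\tau$ satisfies
\begin{equation}\label{slow}
\cR_\infty=\frac\tau2\sum_i\sigma_i\Big(a+\frac{Q_{ii}}a\Big)+O(\tau^2),
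\end{equation}
uniformly for $a$ in compact subsets of $(0,\infty)$. Moreover, up to errors $O(\tau^2)$,
\[
\inf_{\alpha>0}\cR_\infty=\tau\Big(\sum_i\sigma_i\Big)^{1/2}\Big(\sum_iQ_{ii}\sigma_i\Big)^{1/2},\qquad
\cR_{\rm SGD}=\tau\sqrt{\tr\Sigma\,\tr Q},\qquad
\cR_{\rm diag}=\tau\sum_i\sigma_i\sqrt{Q_{ii}} .
\]
\end{theorem}

Thus tuned Adam has a smaller leading constant than tuned SGD if and only if
\[
\frac{\sum_iQ_{ii}\sigma_i}{\sum_iQ_{ii}}<\frac{\sum_i\sigma_i^2}{\sum_i\sigma_i}.
\]
Neither $F$ nor $\beta_1$ appears in this condition. Under isotropic drift Adam matches the best diagonal preconditioner to first order, and it beats SGD unless all $\sigma_i$ are equal. Adam loses when the drift is concentrated on the noisiest coordinates. For example, if $\sigma_1=Q_{11}=1$ and $\sigma_i^2=Q_{ii}=1/d$ for $i>1$, its leading constant is at least $d^{1/4}/2$ times that of SGD, although noise dominates.

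\section{Conclusion}
Under random-walk drift, Adam's second-moment normalization solves the equation that characterizes the Kalman gain. It does so uniformly over curvature and noise on separable problems. The losses we found have three sources: momentum, coupling between coordinates, and drift that is unequal across coordinates.

The results have limits. They concern long-run averages for a fixed shape $F$, and they do not cover adversarial drift or nonconvex objectives. Only Theorem~\ref{thm:main} has a rate in $\beta_2$, and we have optimized neither that rate nor its constant. Adam also does not learn $q$, which is consistent with experiments in which RMSProp responds wrongly to a change in drift size \cite{DJS24}. It would be useful to learn the drift size of each coordinate while keeping the uniform guarantee.

\appendix
\section{Proofs for the long-memory limit}\label{app:limit}
We use the facts about fixed gains in Appendix~\ref{app:tech}, which is independent of the other appendices. Here $\gamma\le(1-\beta)/2$, and constants may depend on everything except $\gamma$ and $t$. Define
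\begin{gather*}
P_t=P(V_t),\quad u_t=P_tm_t,\quad S_t=V_t+\epsilon^2I,\quad \psi_t=\tr S_t^{-1},\quad y_t=(\epsilon^2+\tr V_t)^{1/2},\\
z_t=\norm{m_t}_{S_t^{-1}}^2,\quad \kappa_t=\norm{m_t}_{P_t}^2,\quad D_t=\norm{g_t}_{P_t}^2,\quad W_t=1+F(e_t)+\frac{\kappa_{t-1}}{2(1-\beta)},\\
\zeta_t=1+\norm{\xi_t}^2+\norm{w_t}^2,\quad \eta_t=-\ip{\nabla F(e_t)}{w_t},\quad \beta'=\frac{2\beta}{1+\beta}<1 .
\end{gather*}

\subsection{Moment bounds and stationary versions}
\begin{lemma}[One-step relations]\label{lem:step}
For all $t$,
\begin{align}
&P_t\preceq(1-\gamma)^{-1/2}P_{t-1},\qquad P_t\succeq cS_t^{-1/2}\succeq cy_t^{-1}I,\label{a1}\\
&\psi_t\le\psi_{t-1}+C\gamma-\gamma\norm{S_t^{-1}g_t}^2,\label{a2}\\
&y_t\le(1-\gamma/2)y_{t-1}+C\gamma(1+D_t),\qquad\norm{e_t}\le C(D_t+y_{t-1}+\zeta_t),\label{a3}\\
&z_t\le\beta'z_{t-1}+\norm{g_t}_{S_t^{-1}}^2,\qquad\norm{u_t}^2\le\alpha^2z_t\le C/\gamma.\label{a4}
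\end{align}
Moreover $e_{t+1}=e_t-u_t-b_t-w_t$, where for fixed $\gamma$ the norm of $b_t$ is bounded by a deterministic sequence tending to zero. Once $\norm{b_t}\le1$,
\begin{equation}\label{a5}
W_{t+1}\le W_t-\tfrac{1-\beta}2(\kappa_{t-1}+D_t)+(1+2L)\norm{u_t}^2+C\zeta_t+\eta_t+L\norm{b_t}\norm{e_t}.
\end{equation}
\end{lemma}

\begin{proof}
The first part of \eqref{a1} follows from $V_t\succeq(1-\gamma)V_{t-1}$ and operator monotonicity of the square root. The second is an inequality between eigenvalues.

For block-diagonal $A$ we have $\tr(A\,\Pi(gg^\top))=g^\top Ag$. Convexity of $S\mapsto\tr S^{-1}$ therefore gives
\[
\psi_{t-1}\ge\psi_t+\gamma\norm{S_t^{-1}g_t}^2-\gamma\tr(S_t^{-2}V_{t-1}).
\]
Since $V_{t-1}\preceq2S_t$, this proves \eqref{a2}.

From $y_t^2=(1-\gamma)y_{t-1}^2+\gamma(\epsilon^2+\norm{g_t}^2)$ we get $y_t-\sqrt{1-\gamma}\,y_{t-1}\le\gamma(\epsilon+\norm{g_t}^2/y_t)$. Also $\norm{g_t}^2/y_t\le CD_t$ and $\mu\norm{e_t}-\norm{\xi_t}\le\norm{g_t}\le y_t+\norm{g_t}^2/y_t$. These give \eqref{a3}.

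The recursion in \eqref{a4} follows from convexity, $S_t\succeq(1-\gamma)S_{t-1}$ and $\beta/(1-\gamma)\le\beta'$. Its last term is at most $\gamma^{-1}\tr(S_t^{-1}V_t)\le d/\gamma$, so $z_t\le C/\gamma$. Finally $P_t^2\preceq\alpha^2S_t^{-1}$.

The bias-corrected step is $(1-\beta^t)^{-1}u_t$ multiplied by a symmetric matrix with spectrum in $[(1-\beta_2^t)^{1/2},1]$. Since $\norm{u_t}^2\le C/\gamma$, the claim about $b_t$ follows.

For \eqref{a5}, expand $\beta^2\norm{m_{t-1}}_{P_t}^2=\norm{m_t-(1-\beta)g_t}_{P_t}^2$ and use $\beta P_t\preceq P_{t-1}$. This gives
\[
2(1-\beta)\ip{g_t}{u_t}\ge\kappa_t-\beta\kappa_{t-1}+(1-\beta)^2D_t .
\]
Insert this into the smoothness bound
\[
F(e_{t+1})\le F(e_t)-\ip{g_t-\xi_t}{u_t}+\eta_t+L\norm{b_t}\norm{e_t}+\tfrac{3L}2\big(\norm{u_t}^2+\norm{b_t}^2+\norm{w_t}^2\big),
\]
and use $\ip{\xi_t}{u_t}\le\norm{\xi_t}^2+\norm{u_t}^2$.
\end{proof}

\begin{lemma}[Stationary version]\label{lem:stat}
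The Markov chain $X_t=(e_t,m_{t-1},V_{t-1})$ defined by \eqref{adam} without bias correction has an invariant law, with all moments finite, under which
\[
\E\ip{\nabla F(e_t)}{e_t}=\cR_{\rm A},\qquad \E y_t^k\le C_k\quad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
For $\delta,s>0$ we have $s^{-1}\le\delta s^{-1/2}+\delta^{-2}s^{-2}$. Apply this to the eigenvalues of $S_t$ with $\delta$ small. By \eqref{a1}, \eqref{a2} and \eqref{a4}, there are constants $C_1,C_2\ge0$ with
\[
(1+2L)\norm{u_t}^2\le C_1(z_{t-1}-z_t)+\frac{C_2}\gamma(\psi_{t-1}-\psi_t)+\frac{1-\beta}4D_t+C .
\]
For a small constant $c_1>0$, define the $\cF_t$-measurable quantities
\[
U_t=1+\gamma(W_t+C_1z_{t-1})+C_2\psi_{t-1}+c_1y_{t-1},\qquad Y_t=1+\kappa_{t-1}+y_{t-1}+\norm{e_t}.
\]
Combining the previous inequality with \eqref{a3} and \eqref{a5} gives, for all large $t$,
\[
U_{t+1}\le(U_t-c\gamma Y_t)+\gamma(C\zeta_t+\eta_t).
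\]
Here the term with $b_t$ has been absorbed in $c\gamma Y_t$. The definitions and $z_t\le C\kappa_t$ give
\[
\gamma Y_t\le CU_t,\qquad\gamma(1+\norm{e_t})^2\le CU_t,\qquad U_t\le CY_t^2 .
\]
After decreasing $c$ we may assume $U_t-c\gamma Y_t\ge0$.

Given $\cF_t$, the variable $\gamma(C\zeta_t+\eta_t)$ has mean at most $C\gamma$. For $j\ge2$, its $j$th absolute moment is at most $C\gamma^j(1+\norm{e_t})^j\le C\gamma U_t^{j-1}$. By the binomial theorem,
\[
\E[U_{t+1}^k\mid\cF_t]\le U_t^k-\gamma U_t^{k-1}(cY_t-C)\le U_t^k-c'\gamma y_{t-1}^k+C'\gamma .
\]
The last step uses that $U_t$ is bounded where $Y_t\le2C/c$, and that $U_t^{k-1}Y_t\ge c_1^{k-1}y_{t-1}^k$. Each $\E U_t^k$ is finite because the steps are bounded. Summing over $t$ gives $\limsup_TT^{-1}\sum_{t\le T}\E y_t^k\le C_k$.

Both $\norm{g_t}$ and $\norm{m_t}$ are at most $Cy_t/\sqrt\gamma$. So at fixed $\gamma$ the time-averaged laws of $X_t$ have bounded moments of every order. Take a weak limit of these laws along horizons that realize the $\limsup$ defining $\cR_{\rm A}$. The update map without bias correction is continuous, and $b_t\to0$ uniformly. Testing against bounded Lipschitz functions shows that the limit is invariant. The moments converge by uniform integrability.
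\end{proof}

From now on we work with the two-sided stationary chain. For it, Lemma~\ref{lem:step} holds with $b_t=0$, and $m_t$ and $V_t$ are infinite exponential averages. In particular $\E\norm{g_t}^2=\E\tr V_t\le C$, so $x_t=(e_t,m_{t-1})$ is bounded in $L^2$ uniformly in $\gamma$.

Choose a sequence $\gamma\to0$ along which $\cR_{\rm A}\to\cR_\infty$ and the law of $X_t$ converges weakly. All limits in $\gamma$ below are along this sequence. Let $\nu$ be the $V$-marginal of the limit law. The update map is jointly continuous in $\gamma$, the state and the noise. Hence the limit law is invariant for the map with $\gamma=0$, which keeps $V$ fixed. Its conditional law given $V$ is therefore invariant for \eqref{frozen} with $P=P(V)$, for $\nu$-almost every $V$.

By Fatou's lemma these conditional laws are steady states and $\E_\nu J\le\cR_\infty<\infty$. The inequality $\norm{\nabla F(e)}^2\le L\ip{\nabla F(e)}e$ gives $\E\tr V_t\le\tr\Sigma+L\cR_{\rm A}$. This proves \eqref{fatou}.

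\subsection{Excluding spikes}
\begin{lemma}[Quadratic objectives]\label{lem:uiA}
In case (A), the variables $\norm{g_t}^2$ are uniformly integrable as $\gamma\to0$.
\end{lemma}

\begin{proof}
Let $a_t=\tr V_t$ and $\rho_t=\rho(P_t)$, where $\rho(P)=\lambda_{\max}(PH)/(2n)$. By Lemma~\ref{lem:quad}, the frozen recursion is stable exactly when $\rho<1$. We treat three regions of $V_t$ in turn.

\emph{Step 1: large $V_t$.} We have $\gamma\norm{g_t}^2a_t=a_t^2-(1-\gamma)a_{t-1}a_t\le a_t^2-(1-\gamma)^2a_{t-1}^2$. Stationarity gives $\E[\norm{g_t}^2a_t]\le2\E a_t^2\le C$. Hence
\begin{equation}\label{far}
\E[\norm{g_t}^2;\,a_t>R]\le C/R .
\end{equation}
In the remaining steps, constants may depend on $R$.

\emph{Step 2: near and beyond the stability boundary.} By Lemma~\ref{lem:quad} and \eqref{fatou}, $\rho<1$ holds $\nu$-almost surely and $\E_\nu(1-\rho)^{-1}<\infty$. Therefore $\nu(\rho\ge1-2\delta)=o(\delta)$ as $\delta\to0$. For $\delta\in(0,1)$ put
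\[
\phi_t=\rho_t-1+\delta+\delta\epsilon^2\psi_t/d .
\]
Since $0<\epsilon^2\psi_t/d\le1$, we have $\{\rho_t\ge1-\delta\}\subset\{\phi_t>0\}\subset\{\rho_t\ge1-2\delta\}$. As $\rho_t$ is bounded, \eqref{a1} and \eqref{a2} give
\[
(\phi_t)_+-(\phi_{t-1})_+\le\one_{\{\phi_t>0\}}(\phi_t-\phi_{t-1})\le\gamma\one_{\{\phi_t>0\}}\big(C-c\delta\norm{g_t}^2\one_{\{a_t\le R\}}\big).
\]
The left side has mean zero. By the portmanteau theorem, for every $R$,
\begin{equation}\label{edge}
\limsup_{\gamma\to0}\E[\norm{g_t}^2;\,a_t\le R,\ \rho_t\ge1-\delta]\le\frac C\delta\,\nu(\rho\ge1-2\delta)\longrightarrow0\qquad(\delta\to0).
\end{equation}

Now let $E_t=\{a_t\le2R,\ \rho_t\ge1\}$, and note that $\Prob(E_t)\to0$. Fix $j\ge0$ and $\delta>0$. For small $\gamma$, the event $E_t$ implies $a_{t-j}\le4R$ and, by \eqref{a1}, $\rho_{t-j}\ge1-\delta$. So \eqref{edge} shows that $g_{t-j}\one_{E_t}\to0$ in $L^2$. Since $m_{t-1}=(1-\beta)\sum_{j\ge0}\beta^jg_{t-1-j}$ and $He_t=g_t-\xi_t$, we obtain
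\begin{equation}\label{edgex}
\E[\norm{x_t}^2;\,E_t]\to0 .
\end{equation}

\emph{Step 3: a family of norms.} We have $x_{t+1}=A(P_t)x_t+O(\sqrt{\zeta_t})$, where $A(P)$ is the linear part of \eqref{frozen}. Use the coordinates $(H^{1/2}e,H^{-1/2}m)$. In them, $A(P)$ is obtained by substituting $N=H^{1/2}PH^{1/2}$ for $k$ in
\[
A_0(k)=\begin{pmatrix}1-(1-\beta)k&-\beta k\\1-\beta&\beta\end{pmatrix}.
\]
There is a smooth family of $2\times2$ matrices $Z(k)\succ0$, $k>0$, with $A_0^\top ZA_0\prec Z$ for $k<2n$. Indeed, on $(0,2n)$ the matrix $A_0$ is stable and we can solve $Z-A_0^\top ZA_0=I$. For $k\ge2n$ it has determinant $\beta$ and trace at most $-(1+\beta)$. Its eigenvalues are thus real and distinct on a neighborhood of $[2n,\infty)$. There we take $Z=T^\top T$, where $T(k)$ is smooth and $TA_0T^{-1}$ is diagonal. A partition of unity joins the two choices and preserves the inequality.

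Let $|\cdot|_P$ be the norm with Gram matrix $Z(N)$ in these coordinates, and let $r(P)$ be the operator norm of $A(P)$ in this norm. Then $r$ is continuous, and diagonalizing $N$ shows that $r(P)<1$ when $\rho(P)<1$. A Lipschitz scalar function of a symmetric matrix is Lipschitz in the Frobenius norm. So on the compact set $\{P(V):\tr V\le4R\}$ these norms are uniformly equivalent to the Euclidean norm, and for some constant $C_0$,
\[
|x|_{P'}\le\exp(C_0\norm{P'-P})\,|x|_P .
\]

\emph{Step 4: inside the stability region.} Put
\[
\omega_t=(2R-a_t)_+\exp(C_0\tr P_t),\qquad \ell_t=\omega_t|x_t|_{P_t}.
\]
The weight $\omega_t$ pays for sudden changes of $P_t$. By \eqref{a1} the matrix $P_t-P_{t+1}+C\gamma I$ is positive semidefinite, so $\norm{P_{t+1}-P_t}\le\tr P_t-\tr P_{t+1}+C\gamma$. If $\omega_{t+1}>0$, then $a_t\le4R$ and $(2R-a_{t+1})_+\le(2R-a_t)_++4R\gamma$. Hence in all cases $\omega_{t+1}|x|_{P_{t+1}}\le\omega_t|x|_{P_t}+C\gamma\norm x$. With $r_t=\min\{r(P_t),1\}$ this gives
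\[
\ell_{t+1}\le r_t\ell_t+C\sqrt{\zeta_t}+o_t,\qquad o_t=C\gamma\norm{x_{t+1}}+C\norm{x_t}\one_{E_t}.
\]
Here $\norm{\ell_t}_2\le C$, and $\norm{o_t}_2\to0$ by \eqref{edgex}.

Let $f(s)=(s-\lambda)_+^2$ for $\lambda>0$. This function is convex and nondecreasing, and $f(rs)\le r^2f(s)$ for $r\in[0,1]$. Therefore
\[
f(\ell_{t+1})\le r_t^2f(\ell_t)+2\big(C\sqrt{\zeta_t}+o_t\big)\,\ell_{t+1}\one_{\{\ell_{t+1}>\lambda\}} .
\]
Take expectations. Stationarity, H\"older's inequality and $\Prob(\ell_{t+1}>\lambda)\le C\lambda^{-2}$ give
\[
\limsup_{\gamma\to0}\E[(1-r_t^2)f(\ell_t)]\le C\lambda^{-1/2}.
\]
On $\{a_t\le R,\ \rho_t\le1-\delta\}$ we have $\norm{g_t}\le C\ell_t+\norm{\xi_t}$, and by compactness $1-r_t^2$ is bounded below by a positive constant. So for fixed $R$ and $\delta$,
\[
\lim_{\lambda\to\infty}\limsup_{\gamma\to0}\E[\norm{g_t}^2;\,\norm{g_t}>\lambda,\ a_t\le R,\ \rho_t\le1-\delta]=0 .
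\]
Add \eqref{far} and \eqref{edge}, then let $\delta\to0$ and finally $R\to\infty$.
\end{proof}

\begin{lemma}[General objectives]\label{lem:uiB}
In case (B), $\E\norm{g_t}^7\le C$.
\end{lemma}

\begin{proof}
Since every $\sigma_i>0$, the constant $c_0=\min_i\inf_{a\in\mathbb R}\E\min\{(a+\xi_{t,i})^2,1\}$ is positive. We have
\[
(V_t)_{ii}\ge\gamma\sum_{j\ge0}(1-\gamma)^j\min\{g_{t-j,i}^2,1\},
\]
and each truncated square has conditional mean at least $c_0$. By Azuma's inequality, the event $B_t=\{\min_i(V_t)_{ii}\le c_0/2\}$ has probability at most $de^{-c/\gamma}$.

Off $B_t$, convexity and $\beta P_t\preceq P_{t-1}$ give $\norm{u_t}^2\le\norm{P_t}\kappa_t\le\alpha\sqrt{2/c_0}\,(\kappa_{t-1}+D_t)$. Define $\alpha_0$ by $(1+2L)\alpha_0\sqrt{2/c_0}=(1-\beta)/4$. On $B_t$ we use $\norm{u_t}^2\le C/\gamma$. By \eqref{a3}, $\sqrt{W_t}\le C(\kappa_{t-1}+D_t+y_{t-1}+\zeta_t)$. So \eqref{a5} yields, with $c\le1$,
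\[
W_{t+1}\le W_t-c\sqrt{W_t}+\zeta_t'+\eta_t,\qquad \zeta_t'=C(\zeta_t+y_{t-1}+\gamma^{-1}\one_{B_t})\ge1 .
\]
All moments of $\zeta_t'$ are bounded uniformly in $\gamma$, and $|\eta_t|\le C\sqrt{W_t}\,\zeta_t'$. Raise the inequality to the fourth power and take expectations. The term linear in $\eta_t$ with $\cF_t$-measurable coefficient vanishes. Stationarity and H\"older's inequality give
\[
\E W_t^{7/2}\le C\,\E\big[W_t^3(\zeta_t')^4\big]\le C\big(\E W_t^{7/2}\big)^{6/7}.
\]
Hence $\E W_t^{7/2}\le C$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
It remains to prove \eqref{balance}. By Lemmas~\ref{lem:uiA} and~\ref{lem:uiB}, $\norm{g_t}^2$ and hence $\norm{e_t}^2$ are uniformly integrable. Thus $\cR_\infty=\E_\nu J$. By stationarity,
\[
0=\frac{\E[\Phi(V_t)-\Phi(V_{t-1})]}\gamma=\E\int_0^1\tr\Big[\nabla\Phi\big(V_{t-1}+s(V_t-V_{t-1})\big)\,(g_tg_t^\top-V_{t-1})\Big]ds .
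\]
The integral is a continuous function of $(\gamma,X_t,\xi_t)$. It is bounded in absolute value by $C(\norm{g_t}^2+\tr V_{t-1})$, which is uniformly integrable. Let $\gamma\to0$.
\end{proof}

\section{Proofs for quadratic objectives}\label{app:quad}
\subsection{Proof of Theorem~\ref{thm:main}}
The lower bound is Lemma~\ref{lem:kalman}. For the upper bound, the coordinates decouple, so we may take $d=1$. Divide $e_t$ by $\sqrt q$, and divide $g_t$ and $\epsilon$ by $H\sqrt q$. This reduces the problem to $H=q=\alpha=1$:
\[
e_{t+1}=e_t-u_t-w_t,\qquad u_t=\frac{g_t}{\sqrt{v_t}+\epsilon},\qquad g_t=e_t+\xi_t,\qquad v_t=(1-\gamma)v_{t-1}+\gamma g_t^2,
\]
with $w_t\sim N(0,1)$ and $\xi_t\sim N(0,\sigma^2)$. Put $s=\sqrt{1+\sigma^2}$, so that $\epsilon\le\sqrt\gamma\,s$. The Bayes risk satisfies $J_\star^2=J_\star+\sigma^2$ and $J_\star\ge s\ge1$.

We use the stationary version from Lemma~\ref{lem:stat} and write $J=\E e_t^2$. It suffices to show $J\le J_\star+C\sqrt\gamma\,s$. \emph{In this proof all constants are universal.}

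\emph{Step 1: consequences of stationarity.} We claim that
\begin{equation}\label{b1}
\E\frac{g_t^2}{v_t}\le1,\qquad \E\frac{g_t^2}{\sqrt{v_t}}\le\E\sqrt{v_t}\le\sqrt{J+\sigma^2}.
\end{equation}
The variable $\log v_t$ is integrable, since $v_t\ge\gamma g_t^2$ and $g_t$ has a bounded density. Jensen's inequality therefore gives $\E[v_{t-1}/v_t]\ge1$. The first bound follows from $\gamma g_t^2=v_t-(1-\gamma)v_{t-1}$. The second follows from the same identity and $v_{t-1}/\sqrt{v_t}\ge2\sqrt{v_{t-1}}-\sqrt{v_t}$. The third follows from $\E v_t=J+\sigma^2$.

\emph{Step 2: the lower tail of $v_t$.} Given $\cF_{t-1}$ and $\xi_{t-1}$, the gradient $g_t$ is Gaussian with variance $s^2$. For $\lambda\ge0$, the conditional mean of $e^{-\lambda g_t^2/s^2}$ is thus at most $(1+2\lambda)^{-1/2}\le e^{-\lambda+\lambda^2}$. Iterating over the past gives $\E e^{-\lambda v_t/s^2}\le e^{-\lambda+\gamma\lambda^2}$. Hence the event $B_t=\{v_{t-1}\le\frac45s^2\}$ has probability at most $e^{-1/(100\gamma)}$. The $\cF_t$-measurable variable
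\[
\Xi_t=1+\gamma^{-1/2}\one_{B_t}
\]
therefore has universally bounded moments of each order.

\emph{Step 3: the mean step.} Given $\cF_t$, we have $u_t=g_t\chi(g_t^2)$, where
\[
\chi(x)=\big(\sqrt{(1-\gamma)v_{t-1}+\gamma x}+\epsilon\big)^{-1}
\]
is convex. Write $\E[u_t\mid\cF_t]=p_te_t$. We claim that
\begin{equation}\label{b2}
p_t\ge\frac1{\sqrt{\tilde v_t}+\epsilon},\qquad\text{where }\tilde v_t=(1-\gamma)v_{t-1}+\gamma(e_t^2+3\sigma^2).
\end{equation}
This is clear if $\sigma=0$. Otherwise assume by symmetry that $e=e_t>0$, and let $\varphi$ be the density of $\xi_t$. Then $p_t$ is the mean of $\chi(g^2)$ under the density $g\,(\varphi(g-e)-\varphi(g+e))/e$ on $g>0$. This density is nonnegative, has total mass one, and has second moment $\E(e+\xi_t)^3/e=e^2+3\sigma^2$. Jensen's inequality proves \eqref{b2}.

The map $g\mapsto g\chi(g^2)$ is odd and bounded by $\gamma^{-1/2}$. Off $B_t$ it is $5/(4s)$-Lipschitz, because $(1-\gamma)v_{t-1}\ge(4s/5)^2$. In particular $p_t\le5/4$ off $B_t$.

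\emph{Step 4: a moment bound.} Write $e_{t+1}=(1-p_t)e_t+\iota_t$. By the last paragraph, $\E[\iota_t\mid\cF_t]=0$ and $\E[\iota_t^8\mid\cF_t]\le C\Xi_t^8$. Let $\lambda_t=1/(\sqrt{\tilde v_t}+2s)\le\min\{p_t,1/2\}$. Then
\[
|(1-p_t)e_t|\le\max\{(1-\lambda_t)|e_t|,\ \Xi_t\}.
\]
Indeed, the first entry is a bound when $p_t\le5/4$. Otherwise we are on $B_t$, and $|(1-p_t)e_t|\le|p_te_t|\le\gamma^{-1/2}$.

Put $x=\norm{e_t}_7$. Expanding $\E e_{t+1}^8=\E e_t^8$ gives
\[
\E[\lambda_te_t^8]\le C\,\E[e_t^6\Xi_t^2+\Xi_t^8]\le C(1+x^6).
\]
Minkowski's inequality gives $\norm{\tilde v_t}_{7/2}\le C(s^2+x^2)$, so $\norm{\lambda_t^{-1}}_7\le C(s+x)$. By H\"older's inequality,
\[
x^8\le\E[\lambda_te_t^8]\,\norm{\lambda_t^{-1}}_7\le C(1+x^6)(s+x).
\]
Since $s\ge1$, we conclude that
\begin{equation}\label{b3}
\norm{e_t}_7^2\le Cs .
\end{equation}

\emph{Step 5: the case $\sqrt\gamma\,s\le1$.} Let $a_t=\sqrt{v_t}+\epsilon$. Expanding $\E[a_te_{t+1}^2]=\E[a_{t-1}e_t^2]$ gives
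\[
2J=\E[(a_t-a_{t-1})e_t^2]+\E[g_t^2/a_t]+\E a_t .
\]
We have $a_t-a_{t-1}\le\gamma g_t^2/\sqrt{v_t}$. By Cauchy--Schwarz, \eqref{b1} and \eqref{b3}, the first term on the right is at most $\gamma\norm{e_t}_6^2\norm{g_t}_6\le C\gamma s^2$. Applying \eqref{b1} to the other two terms yields
\[
J-\sqrt{J+\sigma^2}\le\epsilon/2+C\gamma s^2 .
\]
As a function of $J$, the left side vanishes at $J_\star$ and has derivative at least $1/2$ on $[J_\star,\infty)$. Hence $J\le J_\star+\epsilon+C\gamma s^2\le J_\star+C\sqrt\gamma\,s$.

\emph{Step 6: the case $\sqrt\gamma\,s>1$.} Expanding $\E e_{t+1}^2=\E e_t^2$ gives $2\E[p_te_t^2]=\E u_t^2+1\le2$. By \eqref{b2} and Cauchy--Schwarz,
\[
J^2\le\E\big[e_t^2(\sqrt{\tilde v_t}+\epsilon)\big]\le(s+\epsilon)J+\norm{e_t}_4^2\,\frac{\norm{\tilde v_t-s^2}_2}s .
\]
Write $g_t^2-s^2=(e_t^2-1)+(2e_t\xi_t+\xi_t^2-\sigma^2)$. The first part has $L^2$ norm at most $Cs$. The second is a martingale difference with $L^2$ norm at most $Cs^2$. The squares of the weights $\gamma(1-\gamma)^j$ sum to at most $\gamma$, so
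\[
\norm{v_t-s^2}_2\le C(s+\sqrt\gamma\,s^2)\le C\sqrt\gamma\,s^2 .
\]
The same bound holds for $\tilde v_t$. Thus $J^2\le(s+\epsilon)J+C\sqrt\gamma\,s^2$. Either $J\le s$, or dividing by $J$ gives $J\le s+C\sqrt\gamma\,s$. Since $s\le J_\star$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:block}}
Let $K$ and $\Omega_\star$ be as in Lemma~\ref{lem:kalman}, and note that $K$ is block diagonal. Let $\Omega$ be the $\nu$-average of the steady-state matrices $\E e_te_t^\top$. Then $\cR_\infty=\tr(H\Omega)$, $\E_\nu\Gamma=H\Omega H+\Sigma$, and $\Omega\succeq\Omega_\star$.

The map $V\mapsto P(V)$ is the gradient of $\tr f(V)$, where $f'(x)=\alpha/(\sqrt{|x|}+\epsilon)$. So \eqref{balance} gives $\E_\nu\tr(P\Gamma)=\E_\nu\tr(PV)$. By \eqref{id1} with $\beta=0$,
\[
2\tr(H\Omega)=\E_\nu\big[\tr(PV)+q\tr P^{-1}\big]\le2\sqrt q\,\E_\nu\tr V^{1/2}+d\epsilon\sqrt q .
\]
Expanding the squared Frobenius norm of $K^{1/2}V^{1/2}-\sqrt qK^{-1/2}$ shows that $2\sqrt q\tr V^{1/2}\le\tr(KV)+q\tr K^{-1}$. Applying \eqref{balance} with $\Phi(V)=\tr(KV)$, we obtain
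\[
2\tr(H\Omega)\le\tr\big(K(H\Omega H+\Sigma)\big)+q\tr K^{-1}+d\epsilon\sqrt q .
\]
By \eqref{kal}, the same relation holds for $\Omega_\star$ with equality and without the last term. Subtracting,
\[
\tr\big((2H-HKH)(\Omega-\Omega_\star)\big)\le d\epsilon\sqrt q .
\]
Since $HKH\preceq H$ and $\Omega\succeq\Omega_\star$, it follows that $0\le\tr(H(\Omega-\Omega_\star))\le d\epsilon\sqrt q$.\qed

\subsection{Proof of Theorem~\ref{thm:two}}
For $\alpha=\sqrt q$ we have $q/p_i\le p_iv_i+2\epsilon\sqrt q$. By \eqref{coord},
\begin{equation}\label{equi}
q\,\E_\nu\tr P^{-1}\le\E_\nu\tr(P\Gamma)+2d\epsilon\sqrt q .
\end{equation}
Insert this into \eqref{id1} and then use \eqref{id2}. The result is
\begin{equation}\label{master}
\cR_\infty\le\E_\nu\Big[\tr(P\Sigma)+\frac{\E\norm{Pm_t}_H^2+q\tr H}{2(1-\beta)}\Big]+d\epsilon\sqrt q .
\end{equation}

\emph{Part (b).} By \eqref{coord}, $\tr(P\Sigma)\le\sqrt q\sum_i\sigma_i$. For diagonal $D\succeq H$, \eqref{id3} and \eqref{coord} give
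\begin{equation}\label{lam}
\E_\nu\E\norm{Pm_t}_H^2\le\sum_iD_{ii}\,\E_\nu p_i^2\Gamma_{ii}\le q\tr D .
\end{equation}
Minimize over $D$.

\emph{Part (a).} The lower bound holds because $\cR_\infty=\E_\nu J$ is an average of risks of diagonal preconditioners. For the upper bound, let $D$ be a diagonal preconditioner with finite risk. Lemma~\ref{lem:quad} gives both $H\preceq2D^{-1}$ and, $\nu$-almost surely, $H\preceq2P^{-1}$. Since $m_t=g_t$ and $\Gamma\succeq\Sigma$,
\[
\E\norm{Pm_t}_H^2=\tr(HP\Sigma P)+\tr\big(HP(\Gamma-\Sigma)P\big)\le2\tr(P\Sigma)+2\sum_i\frac{p_i^2(\Gamma_{ii}-\sigma_i^2)}{D_{ii}} .
\]
Insert this into \eqref{master}. Using \eqref{coord} and $2p_i-p_i^2/D_{ii}\le D_{ii}$, we get
\[
\cR_\infty\le\tr(D\Sigma)+q\tr D^{-1}+\tfrac12q\tr H+d\epsilon\sqrt q .
\]
By \eqref{low}, the first three terms sum to at most twice the risk of $D$.

\emph{Sharpness.} Take $q=1$, $\Sigma=0$ and $H=\delta I+\one\one^\top/d$, where $\one$ is the all-ones vector. Testing $H\preceq2P^{-1}$ on $\one$ gives $\tr P^{-1}\ge d/2$. So \eqref{id1} and \eqref{equi} give $\cR_\infty\ge d/2-d\epsilon$. By \eqref{formula}, SGD with step size $p<2/(1+\delta)$ has risk
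\[
\frac{d-1}{p(2-p\delta)}+\frac1{p(2-p(1+\delta))}.
\]
Divide by $d$ and let $d\to\infty$, then $\delta,\epsilon\to0$, then $p\to2$. The risk of SGD per coordinate tends to $1/4$, while the lower bound for Adam tends to $1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:mom}}
\emph{Part (a)} follows from \eqref{fatou} and \eqref{low}.

\emph{Part (b).} Fix $i$, and put $h=H_{ii}$ and $k=p_ih\in(0,2n)$. Since $H$ is diagonal, $\Gamma_{ii}$ is a function of $v_i$ alone. So \eqref{coord} gives $v_i=\Gamma_{ii}$ almost surely. Using $p_i\sqrt{v_i}=\alpha-p_i\epsilon$ and \eqref{formula}, this equation becomes
\[
q\Big(\frac k2+\frac{n^2k^2}{2(2n-k)}\Big)=\Big(\alpha-\frac{k\epsilon}h\Big)^2 .
\]
The left side is strictly increasing in $k$ and equals $nq=\alpha^2$ at $k=2n/(n+1)$. Hence every solution tends to this value as $\epsilon\to0$. At this value \eqref{formula} gives the risk $qh/(1-\beta^2)$ for coordinate $i$.

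\emph{Part (c).} Lemma~\ref{lem:kalman} gives $\Gamma\succeq H\Omega_\star H+\Sigma=qK^{-2}$. By \eqref{coord}, $v_i\ge q/K_{ii}^2$, so $p_i\le K_{ii}$. Therefore $\tr(P\Sigma)\le\tr(K\Sigma)=\cR_\star-q\tr H$. Insert this and \eqref{lam}, with $D=H$, into \eqref{master}.\qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}
The drift covariance is now $\tau^2Q$. Constants do not depend on $\tau$ or $\epsilon$.

Let $\alpha=a\tau$ with $a$ in a compact subset of $(0,\infty)$. For small $\tau$, case (B) of Theorem~\ref{thm:limit} applies. Combining \eqref{id1} and \eqref{id2},
\begin{equation}\label{c1}
2\cR_\infty=\E_\nu\Big[\tr(P\Sigma)+\tau^2\tr(P^{-1}Q)-\tr\big(P(\Gamma-\Sigma)\big)+\frac{2B}{1-\beta}\Big].
\end{equation}
We have $\tr(\Gamma-\Sigma)=\E\norm{\nabla F(e_t)}^2\le LJ$. By \eqref{coord}, $p_i\le\alpha/\sigma_i$ and
\[
\E_\nu\big|\sqrt{v_i}+\epsilon-\sigma_i\big|\le\epsilon+\E_\nu(v_i-\sigma_i^2)/\sigma_i\le\tau+L\cR_\infty/\sigma_i .
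\]
Hence the first two terms of \eqref{c1} contribute $\tau\sum_i\sigma_i(a+Q_{ii}/a)+O(\tau^2+\tau\cR_\infty)$, and the third contributes $O(\tau\cR_\infty)$. Smoothness, \eqref{id3} and \eqref{coord} give $0\le2\E_\nu B\le L(d\alpha^2+\tau^2\tr Q)$. Since $\cR_\infty$ is finite, we get first $\cR_\infty=O(\tau)$ and then \eqref{slow}.

Next we rule out other learning rates. For every $\alpha$, \eqref{fatou}, \eqref{id1}, \eqref{id3} and Jensen's inequality give
\[
\cR_\infty\ge\frac{\E_\nu\tr(P\Sigma)}{2n}\ge\frac{\alpha\tr\Sigma}{2n\big(\epsilon+\sqrt{\tr\Sigma+L\cR_\infty}\big)} .
\]
Thus $\cR_\infty\ge c\min\{\alpha,1\}$. For $\alpha\le\alpha_0$, \eqref{id1} and $v_i\ge\sigma_i^2$ also give $\cR_\infty\ge c\tau^2/\alpha$. So for small $\tau$ the infimum over $\alpha$ may be restricted to a fixed compact range of $a$. Minimizing \eqref{slow} over $a$ gives the stated value.

Finally, take a fixed preconditioner $D$ and put $A_D=\tr(D\Sigma)+\tau^2\tr(D^{-1}Q)$. Then
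\[
\E\norm{e_{t+1}}_{D^{-1}}^2=\E\norm{e_t}_{D^{-1}}^2-2\E\ip{\nabla F(e_t)}{e_t}+\E\norm{\nabla F(e_t)}_D^2+A_D .
\]
Sum over $t$. If the risk is finite, then $\liminf_T\E\norm{e_T}^2/T=0$, so the risk is at least $A_D/2$. If $L\norm D<2$, the risk is at most $A_D/(2-L\norm D)$. The minimizers of $A_D$ over scalar and over diagonal $D$ have norm $O(\tau)$. The minimum values are $2\tau\sqrt{\tr\Sigma\tr Q}$ and $2\tau\sum_i\sigma_i\sqrt{Q_{ii}}$.\qed

\section{Technical lemmas}\label{app:tech}
\begin{lemma}[Steady-state identities]\label{lem:id}
In a steady state of \eqref{frozen}, let
\[
M=\E\norm{m_t}_P^2,\qquad B=\E\big[F(e_{t+1})-F(e_t)-\ip{\nabla F(e_t)}{e_{t+1}-e_t}\big].
\]
Then
\begin{gather}
2J=nM+\tr(P^{-1}Q),\label{id1}\\
nM+\tr(P\Gamma)=2\tr(P\Sigma)+2B/(1-\beta),\label{id2}\\
n^{-2}\Gamma\preceq\E m_tm_t^\top\preceq\Gamma.\label{id3}
\end{gather}
For quadratic problems, $2B=\E\norm{Pm_t}_H^2+\tr(HQ)$.
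\end{lemma}

\begin{proof}
The vector $\bar e_t=e_t-\frac\beta{1-\beta}Pm_{t-1}$ satisfies $\bar e_{t+1}=\bar e_t-Pg_t-w_t$. Stationarity of $\E\norm{\bar e_t}_{P^{-1}}^2$ gives
\[
2J=\tfrac{2\beta}{1-\beta}\E\ip{Pm_{t-1}}{g_t}+\tr(P\Gamma)+\tr(P^{-1}Q).
\]
Stationarity of $\E\norm{m_t}_P^2$ shows that the first two terms on the right sum to $nM$. This proves \eqref{id1}.

Stationarity of $\E F(e_t)$ gives $B=\E\ip{\nabla F(e_t)}{Pm_t}=\E\ip{g_t}{Pm_t}-(1-\beta)\tr(P\Sigma)$. Squaring $\beta m_{t-1}=m_t-(1-\beta)g_t$ gives $2\E\ip{g_t}{Pm_t}=(1+\beta)M+(1-\beta)\tr(P\Gamma)$. Together these prove \eqref{id2}.

For \eqref{id3}, apply the triangle inequality in $L^2$ to linear functionals of $m_t=\beta m_{t-1}+(1-\beta)g_t$ and of $g_t=(m_t-\beta m_{t-1})/(1-\beta)$. The last claim holds because $w_t$ is centered and independent of $m_t$.
\end{proof}

\begin{lemma}[Risk of a fixed gain]\label{lem:quad}
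For a quadratic problem, \eqref{frozen} has a steady state if and only if $\rho(P)=\lambda_{\max}(PH)/(2n)<1$. In that case it is a stable linear system, and its risk equals $J$. Let $(k_l,a_l)$ be orthonormal eigenpairs of $H^{1/2}PH^{1/2}$, and put $r_l=\norm{H^{1/2}a_l}_Q^2$ and $s_l=\norm{H^{-1/2}a_l}_\Sigma^2$. Then
\begin{equation}\label{formula}
J=\sum_l\Big[\frac{r_l}{2k_l}+\frac{n^2r_l+2nk_ls_l}{2(2n-k_l)}\Big].
\end{equation}
Consequently, with $c>0$ independent of $P$,
\begin{equation}\label{low}
J\ge\frac{\tr(P^{-1}Q)+\tr(P\Sigma)}2+\frac{n\tr(HQ)}4,\qquad J\ge\frac{\tr(HQ)}{1-\beta^2},\qquad J\ge\frac c{1-\rho(P)} .
\end{equation}
If $\beta=0$ and $\rho(P)\ge1$, the risk is infinite.
\end{lemma}

\begin{proof}
The pair $(a_l^\top H^{1/2}e_t,\ a_l^\top H^{-1/2}m_{t-1})$ obeys the scalar frozen recursion with curvature $1$, gain $k=k_l$, noise variance $s=s_l$ and drift variance $r=r_l>0$. In a steady state, call the second moments of its two entries $j$ and $x$. Lemma~\ref{lem:id} gives
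\[
2j=nkx+r/k,\qquad nkx+k(j+s)=2ks+\tfrac{n+1}2(k^2x+r).
\]
Eliminating $j$ yields $kx(2n-k)=2ks+nr$. Hence $k<2n$, and \eqref{formula} follows. Conversely, for $0<k<2n$ both roots of the characteristic polynomial $z^2-(1+\beta-(1-\beta)k)z+\beta$ lie in the open unit disk.

For \eqref{low}, note that $\sum r_l/k_l=\tr(P^{-1}Q)$, $\sum k_ls_l=\tr(P\Sigma)$ and $\sum r_l=\tr(HQ)$. The first bound then follows from $2n-k_l\le2n$. The second follows from
\[
\frac1{2k}+\frac{n^2}{2(2n-k)}\ge\frac{(n+1)^2}{4n}=\frac1{1-\beta^2},
\]
with equality at $k=2n/(n+1)$. The third follows from the term with the largest $k_l$. Finally, if $\beta=0$ and $k_l\ge2$, the variance of mode $l$ grows by at least $r_l$ at each step.
\end{proof}

\begin{lemma}[Bayes risk; cf.\ \cite{Mut60,Kal60}]\label{lem:kalman}
Consider a Gaussian quadratic problem with $Q=qI$ and $H\Sigma=\Sigma H$. With $J_\star$ from \eqref{bayes}, put $\Omega_\star=H^{-1}J_\star$ and $K=qJ_\star^{-1}$. There are matrices $\Omega_t\to\Omega_\star$ such that $\E e_te_t^\top\succeq\Omega_t$ for every algorithm that chooses $\theta_t$ from $g_1,\dots,g_{t-1}$ and independent randomness. In particular, every steady state of \eqref{frozen} has $\E e_te_t^\top\succeq\Omega_\star$. The method $\theta_{t+1}=\theta_t-Kg_t$ attains the least risk $\cR_\star$, and
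\begin{equation}\label{kal}
H\Omega_\star H+\Sigma=qK^{-2},\qquad K\Sigma=J_\star-qH,\qquad K\preceq H^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Observing $g_t$ is equivalent to observing $\theta_t-H^{-1}g_t=\theta_t^\star-H^{-1}\xi_t$, which does not depend on the algorithm. Let $\Omega_t$ be the conditional covariance of $\theta_t^\star$ given the earlier observations. Then $\E e_te_t^\top\succeq\Omega_t$.

In a joint eigenbasis of $H$ and $\Sigma$ the coordinates are independent. Consider one with eigenvalues $h$ and $\sigma^2$, and put $r=\sigma^2/h^2$. Gaussian conditioning updates its conditional variance by $x\mapsto q+xr/(x+r)$, where the fraction is zero if $r=0$. The iterates converge to the positive root of $x^2=q(x+r)$, which is the corresponding eigenvalue of $\Omega_\star$.

Equivalently, $J_\star^2=q(HJ_\star+\Sigma)$. Together with $J_\star\succeq qH$, this gives \eqref{kal}. The gain $K$ is stable, and \eqref{kal} shows that $\Omega_\star$ solves its covariance equation $\Omega=(I-KH)\Omega(I-KH)+K\Sigma K+qI$. Its risk is therefore $\tr(H\Omega_\star)=\cR_\star$.
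\end{proof}

\end{document}
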